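\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Nonconvex Can Convex Clustering Solutions Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unweighted convex clustering returns clusters with disjoint convex hulls. The usual remedy is to weight the fusion penalty by a kernel, but it has not been known how much weighting is needed. We answer this question for the weights $\exp(-(\|x_i-x_j\|/\sigma)^\beta)$ on $n$ samples of diameter $D$. We prove that for $1<\beta\le2$, which includes Gaussian weights, a bandwidth $\sigma$ above a constant multiple of $D$ forces convex clusters for every sample size, dimension and regularization parameter. For exponential weights, the critical bandwidth is $\frac D4(\log n-3\log\log n+O(1))$. For $\beta<1$, it is a power of $n$. We also determine, up to a constant factor, how deeply two convex hulls can overlap at large bandwidths. The matching examples are planar and have explicit solutions.
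\end{abstract}

\noindent\textbf{Keywords:} Convex clustering, kernel weights, nonconvex clusters, bounding cells.

\section{Introduction}

Convex clustering \citep{Pelckmans05,Hocking11,Lindsten11} partitions a dataset by solving one strongly convex problem. Given samples $x_1,\dots,x_n\in\mathbb R^d$, weights $w_{ij}=w_{ji}>0$ and a hyperparameter $\lambda>0$, it computes
\begin{equation}\label{main}
\bar u=\arg\min_{u_i\in\mathbb R^d}\ \frac12\sum_{i=1}^n\|x_i-u_i\|^2+\lambda\sum_{j<i}w_{ij}\|u_i-u_j\|,
\end{equation}
where the norm is Euclidean. Samples with the same prototype $\bar u_i$ form a cluster.

\citet{NM21} proved that with equal weights the clusters are convex, in the sense that their convex hulls do not overlap. They showed further that the clusters lie in disjoint balls whose radii are proportional to the cluster sizes. \citet{DM24} extended the second result to measures. Nguyen and Mamitsuka left weights as future work, expecting that the weight function would determine how nonconvex the clusters can be.

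Existing results on weights mostly give conditions for success. \citet{Sun21} gave sufficient conditions for recovering a partition, and \citet{Chi19} for recovering a tree. \citet{DM22} showed that exponential weights with a vanishing bandwidth recover, in a mean square sense, clusters whose hulls intersect. On the line, weights that decrease with distance preserve the order of the samples \citep{Chiquet17}, so the clusters remain convex. In dimension two or more, we know of no earlier bound on how much weighting a nonconvex solution requires.

In this paper, we determine how far the convexity theorem extends. We consider the kernel weights
\begin{equation}\label{kernel}
w_{ij}=w(\|x_i-x_j\|),\qquad w(r)=\exp(-\phi r^\beta),\qquad \phi>0,\quad 0<\beta\le 2.
\end{equation}
They include the Gaussian weights of \citet{Hocking11} and \citet{Chi15} and the exponential weights of \citet{Chiquet17} and \citet{DM22}. For a dataset of diameter $D$, we call $\eps=\phi D^\beta$ the \emph{contrast}, because all weights lie in $[e^{-\eps},1]$. The table gives our results for contrast at most $\eps$, where $\eps$ is below a constant depending only on $\beta$. Each entry is the extreme value over all datasets, dimensions and $\lambda$.

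\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
weights & fewest samples for intersecting hulls & largest overlap$/D$\\\hline
arbitrary in $[e^{-\eps},1]$ & $\lfloor 2/(1-e^{-\eps})\rfloor+1$ & $\Theta(\eps)$\\
$0<\beta<1$ & $\Theta(\eps^{-2/(1-\beta)})$ & $\Theta(\eps^{2/(1-\beta)})$\\
$\beta=1$ & $\Theta(\eps^{-3}e^{4/\eps})$ & $\Theta(\eps^{3}e^{-4/\eps})$\\
$1<\beta\le2$ & impossible & $0$
\end{tabular}
\end{center}

The first row is elementary. It shows that an argument using only the sizes of the weights stops at contrast about $2/n$. The other rows are the main result, and they rest on two facts. Each cluster lies in a deformed ball, its \emph{bounding cell}. The boundary of a cell passes only through sparse regions, with $O(r/\lambda)$ samples within distance $r$ of a boundary point. So few samples can dent the boundary only if the kernel has a cusp at the origin, that is, if $\beta\le1$.

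Section 2 treats arbitrary weights. Section 3 develops the bounding cells, proves the main bound and shows that it is tight. Section 4 gives explicit bandwidths for exponential and Gaussian weights, and Section 5 concludes.

\section{Nearly Equal Weights Give Convex Clusters}

\textbf{Notations.} Let $m_1,\dots,m_k$ be the distinct prototypes, $V_l=\{i:\bar u_i=m_l\}$ the clusters and $n_l=|V_l|$ their sizes. Let $H_l$ be the convex hull of $\{x_i:i\in V_l\}$. We call a solution \emph{convex} if the closed sets $H_l$ are pairwise disjoint, and \emph{nonconvex} otherwise. The \emph{overlap} $\delta_{lo}$ of two clusters is the largest $\delta$ such that $H_l-H_o$ contains every vector of length at most $\delta$. It is $0$ if the hulls are disjoint. When $V_o$ is a single sample inside $H_l$, the overlap is the distance from that sample to the boundary of $H_l$. Samples may coincide; Section \ref{sec:distinct} shows that our kernel examples do not depend on this.

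Let $\partial(v)$ be the subdifferential of the norm at $v$. It is $\{v/\|v\|\}$ if $v\ne0$ and the unit ball if $v=0$. It is monotone:
\begin{equation}\label{mono}
\ip{z-z'}{v-v'}\ge0\qquad\text{for } z\in\partial(v),\ z'\in\partial(v').
\end{equation}
The standard optimality condition says that $\bar u$ solves \eqref{main} if and only if there are vectors $z_{ij}$ with
\begin{equation}\label{kkt}
x_i=\bar u_i+\lambda\sum_j w_{ij}z_{ij},\qquad z_{ij}=-z_{ji}\in\partial(\bar u_i-\bar u_j).
\end{equation}
In particular $z_{ii}=0$. The next lemma is known; its certificate is the one used by \citet{Panahi17} and \citet{Sun21}.

\begin{lemma}\label{lem:lambda}
If all weights are at least $w_{\min}$ and $k\ge2$, then $\lambda n w_{\min}<D$.
\end{lemma}
\begin{proof}
Otherwise the vectors $z_{ij}=(x_i-x_j)/(\lambda nw_{ij})$ have length at most $1$. They satisfy \eqref{kkt} with every $\bar u_i$ equal to the sample mean, so $k=1$.
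\end{proof}

\begin{theorem}\label{thm:arb}
\textbf{(Arbitrary weights.)} Let $n\ge3$, and let $\kappa$ be the ratio of the largest weight to the smallest.
\begin{enumerate}
\item If $\kappa\le n/(n-2)$, every solution is convex. For any $\kappa$, every overlap is at most $(\kappa-1)D$.
\item For each $\kappa>n/(n-2)$, some dataset and weights give a nonconvex solution. For fixed $\kappa\in(1,2]$ and $n\to\infty$, its overlap can be $(1-1/\kappa-o(1))D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale $\lambda$ so that the weights lie in $[1,\kappa]$.

\textbf{Part 1.} Let $i\in V_l$, $j\in V_o$ and $\theta=(m_l-m_o)/\|m_l-m_o\|$. By \eqref{mono}, $\ip{\theta}{z_{ip}-z_{jp}}\ge0$ for all $p$. Hence \eqref{kkt} gives
\begin{align*}
\ip{\theta}{x_i-x_j}&=\|m_l-m_o\|+2\lambda w_{ij}+\lambda\sum_{p\ne i,j}\ip{\theta}{w_{ip}z_{ip}-w_{jp}z_{jp}}\\
&>\lambda\big(2-(n-2)(\kappa-1)\big).
\end{align*}
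The last expression is nonnegative if $\kappa\le n/(n-2)$. By Lemma \ref{lem:lambda}, it is always at least $-(\kappa-1)D$.

\textbf{Part 2.} Take $d=1$ and $\lambda=1$. Let $w_{in}=1$ for $i<n$, and let all other weights be $\kappa$. For small $\eta>0$, put
\[
x_1=(n-2)\kappa-1,\qquad x_2=\dots=x_{n-1}=-\kappa-1,\qquad x_n=n-1+\eta.
\]
Then \eqref{kkt} holds with $\bar u_1=\dots=\bar u_{n-1}=0$ and $\bar u_n=\eta$: take $z_{ni}=1$ for $i<n$, $z_{1i}=1$ for $1<i<n$, and zero on the remaining pairs. If $\eta<(n-2)\kappa-n$, then $x_2<x_n<x_1$, so the solution is nonconvex. Its overlap is $\min(x_1-x_n,x_n-x_2)$, and $D=(n-1)\kappa$.
\end{proof}

\section{Cluster Bounding Cells}

In this section, we prove the main bound for kernel weights (Theorem \ref{thm:main}) and then its tightness (Theorem \ref{thm:tight}).

\textbf{Notation.} The weights are \eqref{kernel}, and $k\ge2$. Scaling the data and $\lambda$ together, with $\phi$ adjusted to keep the weights fixed, changes neither the contrast nor the partition. Until Section \ref{sec:tight}, we therefore assume $D=1$ and $\phi=\eps\le1/4$. Lemma \ref{lem:lambda} then gives $\lambda n<e^\eps<2$. The letter $C$ denotes positive constants that depend only on $\beta$ and may change from line to line. ``Small'' means below a positive constant that depends only on $\beta$. We write $w_p(x)=w(\|x-x_p\|)$.

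\subsection{Optimality Condition}

For $p\notin V_l$, let $e_{lp}=(m_l-\bar u_p)/\|m_l-\bar u_p\|$. For $x\in\mathbb R^d$, define
\[
c_l(x)=m_l+\lambda\sum_{p\notin V_l}w_p(x)e_{lp},\qquad
r_l(x)=\lambda\sum_{p\in V_l}w_p(x),\qquad
F_l(x)=\|x-c_l(x)\|-r_l(x).
\]
The \emph{bounding cell} of $V_l$ is the closed set $B_l=\{x:F_l(x)\le0\}$. With unit weights, it is the bounding ball of \citet{NM21} with the radius increased by $\lambda$. The next lemma is the weighted form of their result.

\begin{lemma}\label{lem:cell}
\textbf{(Disjoint cells.)} If $i\in V_l$, then $F_l(x_i)\le-\lambda$. If $l\ne o$, $y\in B_l$, $y'\in B_o$ and $\theta=(m_l-m_o)/\|m_l-m_o\|$, then
\begin{equation}\label{sep}
\ip{\theta}{y-y'}>-\lambda\sum_p|w_p(y)-w_p(y')|.
\end{equation}
In particular, the cells are pairwise disjoint.
\end{lemma}

\begin{proof}
By \eqref{kkt}, $x_i-c_l(x_i)=\lambda\sum_{p\in V_l\setminus\{i\}}w_p(x_i)z_{ip}$. Since $w_i(x_i)=1$, the first claim follows.

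A point $y\in B_l$ can be written as $m_l+\lambda\sum_pw_p(y)z_p$ with $z_p\in\partial(m_l-\bar u_p)$. Write $y'$ in the same way with $z'_p\in\partial(m_o-\bar u_p)$. By \eqref{mono}, $\ip{\theta}{z_p-z_p'}\ge0$, and subtraction gives \eqref{sep}. This inequality is false for $y=y'$, so the cells are disjoint.
\end{proof}

\subsection{Cell Boundaries}

\textbf{Notation.} Fix a cluster $V_l$, and put
\[
a=\lambda n_l,\qquad b=e^\eps-a>\lambda(n-n_l).
\]
By a \emph{boundary point} we mean a point $y$ with $F_l(y)=0$ that is within distance $1$ of the convex hull of the data. Fix such a point and let $t_p=\|x_p-y\|$. Then $t_p\le2$, and $t_p>0$ by Lemma \ref{lem:cell}. Let $\nu=(y-c_l(y))/r_l(y)$. Put $z_p=\nu$ for $p\in V_l$ and $z_p=e_{lp}$ otherwise. All $z_p$ are unit vectors, and
\begin{equation}\label{yrep}
y=m_l+\lambda\sum_pw_p(y)z_p,\qquad m_l-\bar u_p=s_pz_p\quad\text{with } s_p=\|m_l-\bar u_p\|.
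\end{equation}
Finally, let $\Omega(x)=\lambda\sum_p|w_p(x)-w_p(y)|$.

\begin{lemma}\label{lem:sparse}
\textbf{(Sparse boundaries.)} The following hold at every boundary point.
\begin{enumerate}
\item $\Omega(x)\le C\eps\|x-y\|$ whenever $\|x-y\|\le3$.
\item The $j$th nearest sample to $y$ is at distance at least $\lambda j/C$. Consequently, for every nonincreasing $G\ge0$,
\[
\lambda\sum_pG(t_p)\le C\int_0^2G(s)\,ds.
\]
\item If $S\cap V_l=\emptyset$ and $|S|\le n_l$, then $\sum_{p\in S}t_p\ge(1-C\eps)\lambda|S|^2$.
\end{enumerate}
\end{lemma}

The lemma extends the gap between bounding balls from the scale $\lambda$ to all scales. Part 3 says that the outside samples are, on average, about as far away as points at distances $\lambda,3\lambda,5\lambda,\dots$, or farther. Its leading constant produces the exponent $4/\eps$.

\begin{proof}
Let $T_{pq}=\ip{z_p}{z_q-z_{pq}}$. We first show that
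\begin{equation}\label{T}
T_{pq}\ge0,\qquad T_{pq}+T_{qp}\ge1+\ip{z_p}{z_q}.
\end{equation}
If $p\notin V_l$, the first inequality is \eqref{mono} for the vectors $m_l-\bar u_q$ and $\bar u_p-\bar u_q$. If $p\in V_l$, then $T_{pq}=0$ for $q\notin V_l$, and $T_{pq}=1-\ip{\nu}{z_{pq}}\ge0$ for $q\in V_l$.

The second inequality is equivalent to $\ip{z_q-z_p}{z_{pq}}\ge1-\ip{z_p}{z_q}$. If $\bar u_p=\bar u_q$, then $z_p=z_q$ and both sides vanish. Otherwise we use an identity from the gap proof of \citet{NM21}:
\[
\ip{z_q-z_p}{\bar u_p-\bar u_q}=\ip{z_q-z_p}{s_qz_q-s_pz_p}=(s_p+s_q)(1-\ip{z_p}{z_q}).
\]
Dividing by $\|\bar u_p-\bar u_q\|\le s_p+s_q$ proves \eqref{T}.

Subtracting \eqref{kkt} from \eqref{yrep} gives
\[
y-x_p=s_pz_p+\lambda\sum_qw_q(y)(z_q-z_{pq})+\lambda\sum_q(w_q(y)-w_q(x_p))z_{pq}.
\]
Take the inner product with $z_p$. Since $w_q(y)\ge w(2)$ and $T_{pq}\ge0$, we get $t_p+\Omega(x_p)\ge\lambda w(2)\sum_qT_{pq}$. By \eqref{T}, every set $S$ of indices therefore satisfies
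\begin{equation}\label{collective}
\sum_{p\in S}\big(t_p+\Omega(x_p)\big)\ge\lambda w(2)\Big(\frac{|S|^2}2+\frac12\Big\|\sum_{p\in S}z_p\Big\|^2+\sum_{p\in S,\,q\notin S}T_{pq}\Big).
\end{equation}
Note that $w(2)\ge e^{-4\eps}$.

\textbf{Parts 1 and 2.} Let $t_{(j)}$ be the $j$th smallest $t_p$, and let $K=\max_j\lambda j/t_{(j)}<\infty$. For nonincreasing $G\ge0$,
\begin{equation}\label{sumint}
\lambda\sum_pG(t_p)\le\lambda\sum_{j=1}^nG(\lambda j/K)\le\int_0^2G(s/K)\,ds.
\end{equation}
Let $\Lambda$ be the supremum of $\Omega(x)/\|x-y\|$ over $0<\|x-y\|\le3$. Applying \eqref{collective} to the $j$ nearest samples gives $K\le C(1+\Lambda)$.

If $\beta\ge1$, then $|w'|\le C\eps$ on $[0,5]$, so $\Lambda\le C\eps$ and $K\le C$. If $\beta<1$, the inequality $|1-s^\beta|\le|1-s|$ for $s\ge0$ gives
\begin{equation}\label{holder}
|w_p(x)-w_p(y)|\le\eps\,t_p^{\beta-1}\|x-y\|.
\end{equation}
By \eqref{sumint}, $\Lambda\le C\eps K^{1-\beta}$. Thus $K\le C(1+K^{1-\beta})$, which again forces $K\le C$ and $\Lambda\le C\eps$. The integral bound follows from \eqref{sumint}, after replacing $K$ by a constant upper bound that is at least $1$.

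\textbf{Part 3.} For $p\notin V_l$ and $q\in V_l$, we have $z_{pq}=-z_p$ and so $T_{pq}=1+\ip{z_p}{\nu}$. Let $s=|S|\ge1$ and $\tau=-\frac1s\sum_{p\in S}\ip{z_p}{\nu}\le1$. The bracket on the right of \eqref{collective} is at least
\[
\tfrac12s^2(1+\tau^2)+sn_l(1-\tau)\ge s^2\tau+s^2(1-\tau)=s^2.
\]
By Part 1, the left side is at most $(1+C\eps)\sum_{p\in S}t_p$.
\end{proof}

We next compare the cluster with the tangent hyperplane of its cell. Since $y$ is not a sample and $r_l(y)>0$, the function $F_l$ is continuously differentiable near $y$. Its gradient at $y$ is
\[
g=\nu-\lambda\sum_p\ip{\nu}{z_p}\nabla w_p(y).
\]

\begin{lemma}\label{lem:tangent}
\textbf{(Tangent inequality.)} Let $i\in V_l$ and $t=t_i$, and suppose that $\Omega(x_i)\le t$. Put
\[
Q_p=w_p(y)+\ip{\nabla w_p(y)}{x_i-y}-w_p(x_i),\qquad E=-\lambda\sum_p\ip{\nu}{z_p}Q_p.
\]
Then
\begin{equation}\label{tangent}
\ip{g}{x_i-y}\le E-\frac{(t-\Omega(x_i))^2}{2a}-\frac\lambda4.
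\end{equation}
\end{lemma}

The three terms are the dent made by the kernel, the curvature of a ball of radius $a$, and the margin between a sample and the boundary.

\begin{proof}
Let $R=r_l(y)$, $\gamma=r_l(x_i)-R$ and $v=x_i-y-c_l(x_i)+c_l(y)$. Then $x_i-c_l(x_i)=R\nu+v$. By Lemma \ref{lem:cell},
\[
\|R\nu+v\|^2\le r_l(x_i)\big(r_l(x_i)-\lambda\big)=(R+\gamma)^2-\lambda r_l(x_i).
\]
Expanding the squares gives
\[
\ip{\nu}{v}-\gamma\le-\frac{\|v\|^2-\gamma^2+\lambda r_l(x_i)}{2R}.
\]
The left side equals
\[
\ip{\nu}{x_i-y}-\lambda\sum_p\ip{\nu}{z_p}\big(w_p(x_i)-w_p(y)\big)=\ip{g}{x_i-y}-E.
\]
On the right side, $\|v\|-|\gamma|\ge t-\Omega(x_i)\ge0$, so $\|v\|^2-\gamma^2\ge(t-\Omega(x_i))^2$. Also $R\le a$ and $r_l(x_i)\ge e^{-\eps}a\ge a/2$.
\end{proof}

\subsection{Bounds on Nonconvexity}

Define the following nondecreasing function of $\eps$:
\[
\rho=\rho_\beta(\eps)=
\begin{cases}
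\eps^{2/(1-\beta)}, & 0<\beta<1,\\
\eps^3e^{-4/\eps}, & \beta=1,\\
0, & 1<\beta\le2.
\end{cases}
\]

\begin{theorem}\label{thm:main}
\textbf{(Nonconvexity bound.)} For each $\beta\in(0,2]$ there are $\eps_0>0$ and $C$ such that the following hold for every dataset with contrast $\eps\le\eps_0$, every $\lambda>0$ and any two clusters $V_l\ne V_o$.
\begin{enumerate}
\item If $C\rho\max(n_l,n_o)\le1$, then $H_l\cap H_o=\emptyset$. In particular, for $\beta>1$ every solution is convex.
\item The overlap satisfies $\delta_{lo}\le C\rho D$.
\end{enumerate}
\end{theorem}

The constants do not depend on $n$ or $d$. Part 1 involves only the sizes of the two clusters, however many other samples there are.

\begin{proof}
The main step is to show that, for small $\eps$, every boundary point $y$ of $B_l$ and every $i\in V_l$ satisfy
\begin{equation}\label{goal}
\ip{g}{x_i-y}\le Ca\rho-\frac\lambda4=\lambda\Big(Cn_l\rho-\frac14\Big).
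\end{equation}
Lemma \ref{lem:sparse} gives $\Omega(x_i)\le C\eps t$, so Lemma \ref{lem:tangent} applies. It suffices to prove that
\[
A:=E-\frac{(1-C\eps)t^2}{2a}\le Ca\rho.
\]

We begin with a bound on the remainders:
\begin{equation}\label{Q}
|Q_p|\le C\eps t^2t_p^{\beta-2},\qquad\text{and also}\quad |Q_p|\le2\eps t\,t_p^{\beta-1}\ \text{ if }\beta<1.
\end{equation}
The second bound follows from \eqref{holder}. For the first, the Hessian of $w_p$ at distance $r$ from $x_p$ has norm at most $\max(|w''(r)|,|w'(r)|/r)\le C\eps r^{\beta-2}$. Taylor's theorem then covers $t_p\ge2t$. Suppose that $t_p<2t$. If $\beta<1$, the second bound implies the first. If $\beta\ge1$, then $|w'|\le C\eps t^{\beta-1}$ on $[0,3t]$, so $|Q_p|\le C\eps t^\beta\le C\eps t^2t_p^{\beta-2}$.

\textbf{Case $\beta>1$.} By \eqref{Q} and Part 2 of Lemma \ref{lem:sparse},
\[
E\le C\eps t^2\int_0^2s^{\beta-2}\,ds\le C\eps t^2.
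\]
Since $a<2$, we have $A\le0$ for small $\eps$.

\textbf{Case $\beta<1$.} In the same way,
\[
E\le C\eps\int_0^\infty\min(ts^{\beta-1},t^2s^{\beta-2})\,ds\le C\eps t^{1+\beta}.
\]
Thus $A\le C\eps t^{1+\beta}-t^2/(4a)$. This is positive only if $t\le(Ca\eps)^{1/(1-\beta)}$. Hence
\[
A\le Ca^{(1+\beta)/(1-\beta)}\eps^{2/(1-\beta)}\le Ca\rho.
\]

\textbf{Case $\beta=1$.} Write $w(r)=-\eps r+\psi(r)$. Then $0\le\psi'(r)/r\le\eps^2$ and $0\le\psi''(r)\le\eps^2$, so $\psi(\|\cdot\|)$ has an $\eps^2$-Lipschitz gradient. Therefore $|Q_p-\eps P_p|\le\eps^2t^2$, where
\[
P_p=\|x_i-x_p\|-t_p-\frac{\ip{y-x_p}{x_i-y}}{t_p},\qquad 0\le P_p\le\min\Big(2t,\frac{t^2}{2t_p}\Big).
\]
The last bound uses $\|x_i-x_p\|\le(\|x_i-x_p\|^2+t_p^2)/(2t_p)$. Define
\[
G(r)=4t-8r\quad(r\le t/4),\qquad G(r)=\frac{t^2}{2r}\quad(r\ge t/4).
\]
This function is convex, decreasing and differentiable, and $P_p\le G(t_p)$. For $p\in V_l$ we have $-\ip{\nu}{z_p}P_p=-P_p\le0$. It follows that
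\begin{equation}\label{E1}
E\le\eps\lambda\sum_{p\notin V_l}G(t_p)+2\eps^2t^2.
\end{equation}

Let $d_1\le d_2\le\cdots$ be the distances $t_p$ for $p\notin V_l$, and let $J=\min(n_l,n-n_l)$. With $\lambda'=(1-C\eps)\lambda$ and $d_j'=(2j-1)\lambda'$, Part 3 of Lemma \ref{lem:sparse} says that $\sum_{j\le s}(d_j-d_j')\ge0$ for all $s\le J$. The numbers $-G'(d_j)$ are nonnegative and nonincreasing in $j$. Convexity and summation by parts give
\[
\sum_{j\le J}\big(G(d_j)-G(d_j')\big)\le\sum_{j\le J}G'(d_j)(d_j-d'_j)\le0.
\]
This is the classical weak majorization argument \citep{MOA11}. Put $\mu=\min(a,b)\ge\lambda J$ and $\log_+=\max(\log,0)$. The midpoint rule underestimates the integral of a convex function, so
\[
\lambda\sum_{j\le J}G(d_j)\le\frac{\lambda}{2\lambda'}\int_0^{2\mu}G(r)\,dr\le\frac{(1+C\eps)t^2}4\Big(\log_+\frac\mu t+C\Big).
\]
If there are indices $j>J$, then $J=n_l$ and $d_j\ge d_J\ge\lambda'n_l\ge a/2$. These indices add at most $2t^2/a$ to $\lambda\sum_jG(d_j)$. Substituting in \eqref{E1} and using $a<2$, we obtain
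\[
A\le\frac{(1+C\eps)\eps t^2}4\Big(\log_+\frac\mu t-\Gamma\Big),\qquad \Gamma=\frac{2(1-C\eps)}{\eps a}>0.
\]
Since $s^2\log(1/s)\le1$ for $s>0$, the substitution $t=s\mu e^{-\Gamma}$ shows that $A\le C\eps\mu^2e^{-2\Gamma}$.

Now $1/a\ge2-a\ge1+b-2\eps$, which gives $\Gamma\ge2(1+b)/\eps-C$. Also $\mu\le2ab$, because $\max(a,b)\ge1/2$. Therefore
\[
A\le C\eps a^2\,\big(b^2e^{-4b/\eps}\big)\,e^{-4/\eps}\le Ca\,\eps^3e^{-4/\eps}.
\]
This proves \eqref{goal} in all cases.

\textbf{Part 1.} Suppose that $x\in H_l\setminus B_l$, and let $y$ be a nearest point of $B_l$. Then $F_l(y)=0$. Also $\|x-y\|\le1$, because $B_l$ contains a sample. So $y$ is a boundary point. Part 1 of Lemma \ref{lem:sparse}, applied in the direction $\nu$, gives $\ip{g}{\nu}\ge1-C\eps\ge1/2$. By the Lagrange condition for the nearest point, $x-y$ is a positive multiple of $g$. Since $x$ is a convex combination of the samples of $V_l$, \eqref{goal} yields
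\begin{equation}\label{dist}
0<\tfrac12\|x-y\|\le\ip{g}{x-y}\le\lambda\Big(Cn_l\rho-\frac14\Big).
\end{equation}
This is impossible if $4Cn_l\rho\le1$, and then $H_l\subset B_l$. The same holds for $V_o$, and the cells are disjoint.

\textbf{Part 2.} By \eqref{dist} and $\lambda n_l<2$, each point of a hull is within $C\rho$ of its cell. Suppose that $\delta=\delta_{lo}>0$, and let $\theta$ be as in \eqref{sep}. Choose $x\in H_l$ and $x'\in H_o$ with $x-x'=-\delta\theta$. Let $y_1\in B_l$ and $y_2\in B_o$ be nearest points to $x$ and $x'$. Since $F_l(y_1)\le0<F_l(y_2)$, the segment from $y_1$ to $y_2$ contains a boundary point $y$ of $B_l$. The segment has length at most $3$. By \eqref{sep} and Part 1 of Lemma \ref{lem:sparse} at $y$,
\[
\delta-C\rho\le-\ip{\theta}{y_1-y_2}\le\Omega(y_1)+\Omega(y_2)\le C\eps\|y_1-y_2\|\le C\eps(\delta+C\rho).
\]
For small $\eps$, this gives $\delta\le C\rho$.
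\end{proof}

\subsection{Tightness}\label{sec:tight}

\begin{theorem}\label{thm:tight}
\textbf{(Matching examples.)} For each $\beta\in(0,1]$ there are $\eps_0>0$ and $C$ with the following property. For every $0<\eps\le\eps_0$, there are a planar dataset of at most $C/\rho_\beta(\eps)$ samples, a kernel \eqref{kernel} with contrast at most $\eps$, and a value of $\lambda$ for which two clusters have overlap at least $\rho_\beta(\eps)D/C$.
\end{theorem}

Thus one family attains both parts of Theorem \ref{thm:main}. The idea is to make Part 3 of Lemma \ref{lem:sparse} nearly an equality. We use equally spaced collinear samples, which \citet[Section 4.3]{NM21} showed to have no nontrivial unweighted solution. Here they form a needle whose tip enters the hull of a large cluster without joining it.

\begin{proof}
\textbf{Part 1: the dataset.} Let $\phi$ be small, and take positive parameters with $2h\le t\le\ell\le\phi$, to be fixed in Part 4. The constants below do not depend on these parameters. Put $n_0=\lceil1/h\rceil$ and $\lambda=1/n_0\le h$. The dataset consists of
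\begin{itemize}
\item a \emph{core} of $n_0$ copies of $x_c=(-L,0)$;
\item two \emph{wings} $x_\pm=(h,\pm t)$;
\item a \emph{needle} $p_j=(2\lambda j,0)$ for $0\le j\le J$, where $J=\lfloor\ell/(2\lambda)\rfloor$.
\end{itemize}
To choose $L$, define
\[
W(x)=\lambda\sum_{j=0}^Jw(\|x-p_j\|),\qquad \omega=w(\|x_+-x_c\|),\qquad \xi=\sqrt{\omega^2-t^2}-\lambda.
\]
For $L\in[1/2,2]$, we have $W=O(\phi)$, $\omega=1+O(\phi)$ and $\xi=1+O(\phi)$. By the intermediate value theorem, some $L=1+O(\phi)$ satisfies
\begin{equation}\label{L}
L+h+W(x_+)-W(x_c)=(1+2\lambda)\xi.
\end{equation}
With this $L$, the diameter is at most $1+C_0\phi$ for a constant $C_0$, and $n\le C/h$.

\textbf{Part 2: the solution.} Give the core and the wings the prototype $(\alpha,0)$, and give $p_j$ the prototype $(\alpha_j,0)$, where
\begin{align*}
\alpha&=h+W(x_+)-\xi,\\
\alpha_j&=2\lambda j-w(L+2\lambda j)-2\lambda w(\|p_j-x_+\|)-\lambda\sum_{q=1}^{j}w(2\lambda q)+\lambda\sum_{q=1}^{J-j}w(2\lambda q).
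\end{align*}
We specify each $z_{iq}$ for one order of the pair. Let $z_{iq}=(1,0)$ when $i$ is a needle sample and $q$ is a core sample, a wing or an earlier needle sample. Let $z_{iq}=(\xi,\pm t)/\omega$ when $i$ is the wing $x_\pm$ and $q$ is a core sample; this vector has length less than $1$. Let $z_{iq}=0$ on the remaining pairs.

The equations in \eqref{kkt} hold at the wings and the needle by the definitions of $\alpha$ and $\alpha_j$. They hold at the core by \eqref{L}. The proposed prototypes are therefore optimal provided that
\begin{equation}\label{order}
\alpha<\alpha_0<\alpha_1<\dots<\alpha_J.
\end{equation}

\textbf{Part 3: the order of the prototypes.} Since $\beta\le1$, the function $w$ is convex and strictly decreasing on $[0,\infty)$. It changes by at most $1-w(2\lambda)$ over an interval of length $2\lambda$. Hence, for $0\le j<J$,
\[
\alpha_{j+1}-\alpha_j>2\lambda-2\lambda\big(1-w(2\lambda)\big)-\lambda w(2\lambda(j+1))-\lambda w(2\lambda(J-j))\ge0.
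\]
At the tip $p_0=0$,
\begin{equation}\label{tip}
\alpha_0-\alpha\ge\big(W(0)-W(x_+)\big)-\big(w(L)-\xi\big)-h-3\lambda.
\end{equation}
Since $\|x_+-x_c\|\le L+h+t^2$, we have $w(L)-\omega\le C\phi(h+t^2)$. Thus
\[
w(L)-\xi=w(L)-\omega+\frac{t^2}{\omega+\sqrt{\omega^2-t^2}}+\lambda\le\frac{1+C\phi}2t^2+Ch.
\]
The function $s\mapsto w(\|x-(s,0)\|)$ takes values in $[0,1]$ and has total variation at most $2$. So the Riemann sum $2W(x)$ is within $C\lambda$ of its integral over $[0,\ell]$. Replacing $x_+$ by $(0,t)$ changes that integral by at most $h$. Therefore
\[
W(0)-W(x_+)\ge\frac12\int_0^\ell\Big(w(s)-w\big(\sqrt{s^2+t^2}\big)\Big)ds-Ch\ge\frac{1-C\phi}2\,\phi I-Ch,
\]
where
\[
I=\int_0^\ell\big((s^2+t^2)^{\beta/2}-s^\beta\big)\,ds.
\]
Substituting in \eqref{tip}, we find a constant $C_1\ge1$ such that \eqref{order} holds whenever
\begin{equation}\label{suff}
\phi I\ge(1+C_1\phi)t^2+C_1h.
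\end{equation}

\textbf{Part 4: the parameters.} Define $\phi$ by $1/\phi=1/\eps+C_0$. The contrast is then at most $\phi(1+C_0\phi)\le\eps$.

If $\beta<1$, let $I_0=\int_0^1((s^2+1)^{\beta/2}-s^\beta)\,ds\in(0,1]$, and take
\[
\ell=t=(I_0\phi/3)^{1/(1-\beta)},\qquad h=t^2/C_1.
\]
Then $\phi I=\phi I_0t^{1+\beta}=3t^2$, so \eqref{suff} holds for small $\phi$.

If $\beta=1$, take
\[
\ell=\phi,\qquad t=\phi\exp(-2/\phi-4C_1),\qquad h=\phi t^2.
\]
The inequality $\sqrt{s^2+t^2}-s\ge t^2/(2s+t)$ gives $I\ge\frac12t^2\log(\ell/t)$. Hence $\phi I\ge(1+2C_1\phi)t^2$, which is \eqref{suff}.

In both cases, $2h\le t\le\ell\le\phi$ for small $\eps$, and $h\ge\rho_\beta(\eps)/C$. By \eqref{order}, the core and the wings form one cluster and the tip forms another. The tip lies inside the triangle with vertices $x_c,x_+,x_-$. It is at distance $h$ from the vertical side and at least $t/2\ge h$ from the other two sides. The overlap is therefore $h$, while $D\le2$ and $n\le C/h$.
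\end{proof}

\section{General Characteristics}

In this section, we express the results as bandwidths for the two most common kernels. We then remove the repeated samples from the examples.

\subsection{What bandwidth do exponential weights need?}

Let $w_{ij}=\exp(-\|x_i-x_j\|/\sigma)$. Let $\sigma_n$ be the supremum of $\sigma/D$ over all nonconvex solutions with at most $n$ samples.

\begin{corollary}
\textbf{(Exponential weights.)} As $n\to\infty$,
\[
\sigma_n=\tfrac14\log n-\tfrac34\log\log n+O(1).
\]
The same formula holds when the dimension is restricted to any fixed $d\ge2$.
\end{corollary}

\begin{proof}
If $\sigma/D=s$, then $1/\rho=s^3e^{4s}$. For $s=\frac14\log n-\frac34\log\log n+M$ with $M$ fixed, we have $s^3e^{4s}/n\to e^{4M}/64$. When $M$ is a large constant, Theorem \ref{thm:main} excludes nonconvex solutions with $\sigma/D\ge s$. When $-M$ is a large constant, Theorem \ref{thm:tight} provides one in the plane.
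\end{proof}

\subsection{What bandwidth do Gaussian weights need?}

\begin{theorem}\label{thm:gauss}
\textbf{(Gaussian weights.)} Let $w_{ij}=\exp(-\|x_i-x_j\|^2/(2\sigma^2))$.
\begin{enumerate}
\item If $\sigma\ge\sqrt2\,D$, the solution is convex for all $n$, $d$ and $\lambda$.
\item For $\sigma=\sqrt{3/8}\,D$, some planar dataset has a nonconvex solution.
\end{enumerate}
\end{theorem}

Part 1 allows the weights to vary by a factor $e^{1/4}>1.28$ for every $n$. For arbitrary weights, Theorem \ref{thm:arb} allows only the factor $n/(n-2)$.

\begin{proof}
Take $D=1$, so that $\eps=1/(2\sigma^2)$.

\textbf{Part 1.} Here $\eps\le1/4$. By Lemma \ref{lem:cell}, it suffices to prove $H_l\subset B_l$ for every $l$. If this fails, then by continuity there is a boundary point $y\in H_l$. We apply Lemma \ref{lem:tangent} at $y$.

On $[0,1]$ we have $|w'|\le2\eps e^{-\eps}$. Since $\lambda n<e^\eps$, this gives $\Omega(x_i)\le2\eps t\le t/2$. On the convex hull of the data, the eigenvalues of the Hessian of $w_p$ lie in $[-2\eps,0]$. Hence $0\le Q_p\le\eps t^2$. The terms of $E$ with $p\in V_l$ are nonpositive, so $E\le b\eps t^2\le bt^2/4$. As $2ab\le e^{2\eps}/2<1$, inequality \eqref{tangent} gives
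\[
\ip{g}{x_i-y}\le\frac{t^2}{8a}(2ab-1)-\frac\lambda4<0\qquad\text{for all }i\in V_l.
\]
This contradicts $y\in H_l$.

\textbf{Part 2.} Here $w(r)=e^{-4r^2/3}$. We will put masses $a$ at the origin and $b$ at $\mathbf e=(1,0)$, where mass means $\lambda$ times multiplicity. First let $a$ and $b$ solve the linear equations
\begin{equation}\label{three}
bw(1)=\tfrac14+bw(\tfrac34)-aw(\tfrac14)=1-aw(1).
\end{equation}
This gives $a\approx0.9231$ and $b\approx2.8706$. Hence $R=aw(\frac14)\in(0.84,0.86)$ and $bw(\frac34)-R>1/2$. Define
\[
F(x)=\big\|x+b\big(w(\|x-\mathbf e\|)-w(1)\big)\mathbf e\big\|-aw(\|x\|).
\]
Using \eqref{three}, a Taylor expansion gives
\[
F(\tfrac14,t)=\Big(\frac1{2R}-\frac43\big(bw(\tfrac34)-R\big)\Big)t^2+O(t^4).
\]
The coefficient is less than $0.6-2/3<0$. We can therefore fix small $t,h>0$ such that the wings $x_\pm=(\frac14+h,\pm t)$ satisfy $F(x_\pm)<0$.

Now decrease $b$ slightly, so that $bw(1)<1-aw(1)$ while $F(x_\pm)<0$ still holds. The function $s\mapsto s+bw(1-s)-aw(s)$ has derivative at least $1$ on $[0,1]$. If the decrease is small enough, there is thus an $s\in(0,\frac14+h)$ with
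\begin{equation}\label{strict}
bw(1)<s+bw(1-s)-aw(s)<1-aw(1).
\end{equation}

Form three groups of samples. The first has $\lfloor a/\lambda\rfloor$ copies of the origin and the two wings. The second is the single sample $(s,0)$. The third has $\lfloor b/\lambda\rfloor$ copies of $\mathbf e$. The diameter is $1$. Put $z_{iq}=\mathbf e$ when $i$ belongs to a later group than $q$. Put $z_{iq}=z_\pm$ when $i$ is the wing $x_\pm$ and $q$ is a copy of the origin, and put zero on the remaining pairs.

Summing the equations in \eqref{kkt} over each group determines three prototypes, which lie on the first axis by symmetry. The equations at the wings then determine $z_\pm$, and the remaining equations follow from the sums. As $\lambda\to0$, the first coordinates of the prototypes converge to the three numbers in \eqref{strict}, and
\[
\|z_\pm\|\to1+\frac{F(x_\pm)}{aw(\|x_\pm\|)}<1.
\]
So \eqref{kkt} holds for small $\lambda$, and the three groups are the clusters. The second lies in the interior of the hull of the first.
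\end{proof}

\subsection{Datasets with distinct samples}\label{sec:distinct}

In the examples of Theorems \ref{thm:tight} and \ref{thm:gauss}, every $z_{ij}$ within a cluster has length less than $1$. Such a partition survives all sufficiently small perturbations of the samples.

To see this, minimize the perturbed objective over prototypes that are constant on the old clusters. The minimizer depends continuously on the data, so its $k$ prototypes remain distinct. Keep the old $z_{ij}$ within clusters and use the new unit vectors between them. The residuals $\eta_i=x_i-\bar u_i-\lambda\sum_jw_{ij}z_{ij}$ are small and sum to zero over each cluster. Adding $(\eta_i-\eta_j)/(\lambda n_lw_{ij})$ to $z_{ij}$ for $i,j\in V_l$ restores \eqref{kkt}.

Before perturbing, we may also replace every sample by three copies and $\lambda$ by $\lambda/3$. This gives planar examples with distinct samples in which the interiors of two hulls intersect. They are nonconvex also under the definition of \citet{NM21}, which uses interiors.

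\section{Conclusions}

We have determined how far the convexity of unweighted convex clustering extends to weights. The answer depends on the behavior of the kernel at distance zero.
\begin{itemize}
\item With $\beta>1$, the clusters remain convex up to a constant contrast, for every sample size and dimension.
\item With $\beta\le1$, every positive contrast allows nonconvex clusters. At small contrast, the largest overlap is of order $\rho_\beta(\eps)D$ and the fewest samples needed is of order $1/\rho_\beta(\eps)$.
\item With arbitrary weights, convexity is guaranteed exactly up to the weight ratio $n/(n-2)$.
\end{itemize}
These are worst-case results, and they do not say how often nonconvex clusters occur in random data. Open questions include: 1) the exact critical Gaussian bandwidth, which Theorem \ref{thm:gauss} places only between $0.61D$ and $1.42D$, and 2) the shapes allowed by nearest neighbor weights, which are not a fixed function of distance.

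\end{document}
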